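# Minimax Personalized Regret for Budgeted Online Model Selection and Fine-Tuning via Federated Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

A client that can hold only $b$ out of $K$ models suffers regret of order $\sqrt{KT/b}$ over $T$ rounds when it learns alone. Federation is known to reduce this cost when all clients are compared with one common model, or when their data are assumed to be similar. The present paper shows that neither condition is needed. Let $N$ clients receive arbitrary, unrelated data streams that are fixed in advance. Compare each client with the best of $m$ models chosen in hindsight, optimally fine-tuned for that client. Up to logarithmic factors, the minimax regret per client is proved to be

$$\min\Big\{T,\ \sqrt T+\sqrt{\tfrac{mT}{b}\big(1+\tfrac KN\big)}\Big\}.$$

Thus, once $N\ge K$, the clients do as well as if they had been told the $m$ useful models. For $b\ge2$, one algorithm attains this rate for all $m$ and gives a guarantee to every group of clients chosen in hindsight. Each client uploads only polylogarithmically many bits over the whole horizon. If the streams may react to the models that clients load, the benefit disappears, already for $m=2$ and for any $N$.

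## 1 Introduction

A large dictionary of pre-trained models is more likely to contain a good model for a given client, but a client with little memory can examine only a few models at a time. Ghari & Shen (2024a) studied this tension in a federation whose server stores the dictionary. With $K$ models of equal size and room for $b$ of them, their algorithm gives each client regret $O(\sqrt{(K/b)T\ln K})$ against its own best model. This bound does not improve with the number of clients, and an isolated client can attain it too (Seldin et al., 2014).

Whether federation provably helps online learners with heterogeneous data has remained a concern (Ghari & Shen, 2024b). Li et al. (2024) showed that it helps under a budget when all clients are compared with a single model and a single parameter. That benchmark gives up personalization, which is the main reason to keep a large dictionary. This leaves the following question: *Can clients with unrelated adversarial data share the cost of searching a dictionary while each competes with a model of its own?*

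There is reason to doubt it. One client's losses say nothing about another's. Two clients with the same best model may benefit from it at different times and with different parameters. Which clients share a best model is determined only after the last round.

The present paper answers the question affirmatively with an algorithm for **f**ederated **m**odel **s**election by **t**rials and **v**otes, called FMS-TV. Its basic guarantee limits how many clients can regret any one model. For $b\ge2$, every model $k$, and every level $x$ above $\tilde O(\sqrt T)$, at most

$$\tilde O\big((N+K)T/(bx^2)\big)$$

clients have regret greater than $x$ against their own best fine-tuning of $k$. Here $\tilde O$ hides logarithmic factors. This bound yields the minimax rate in the abstract, and a variant attains the rate with a single slot. A second lower bound shows that the streams must be fixed in advance.

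## 2 Problem Statement

There are $N$ clients, a server, $K\ge2$ models and $T$ rounds. Write $[K]=\{1,\dots,K\}$. Model $k$ has a parameter set $\Theta_k$ containing its pre-trained parameter. On the sample that client $i$ receives in round $t$, the pair $(k,\theta)$ has loss

$$\ell_{i,t}(k,\theta)=\mathcal L(f_k(x_{i,t};\theta),y_{i,t}).$$

Client $i$ has $b_i\ge1$ memory *slots*. In each round it loads at most $b_i$ pairs and predicts with one of them, denoted by $A_{i,t}$. Its only information about the round's sample is the loss and a subgradient at each loaded pair. Clients and the server may communicate between rounds.

The budget restricts the models evaluated in a round, and downloads are unrestricted. Counters and locally tuned parameters, such as the linear head of a frozen network, remain in secondary storage while their model is not loaded. Unequal sizes $c_k$ and budgets $B_i$ are accommodated by $b_i=\lfloor B_i/\max_kc_k\rfloor$, although optimality is claimed only for equal sizes.

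The regret of client $i$ against model $k$ includes the cost of both selection and fine-tuning:

$$\mathcal R_i(k)=\sum_{t=1}^T\ell_{i,t}(A_{i,t})-\min_{\theta\in\Theta_k}\sum_{t=1}^T\ell_{i,t}(k,\theta).\tag{1}$$

The *personalized regret of order $m$* is

$$\mathcal R^{(m)}=\max_{\mathbb S\subseteq[K],\,|\mathbb S|=m}\ \frac1N\sum_{i=1}^N\max_{k\in\mathbb S}\mathcal R_i(k).\tag{2}$$

For $m=1$, the benchmark is a common model with personal parameters. For $m=\min\{N,K\}$, every client is compared with its best model in the whole dictionary.

## 3 Federated Model Selection by Trials and Votes

Each client maintains a stack of layers. A layer tries a few random models against the layer below. When one of them gains a prescribed amount, the client keeps the gain, votes for that model, and stops searching in that layer. Models with more votes are tried by more clients.

### 3.1 Layers and Loss Estimates

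Fix $\delta\in(0,1]$ and let $\lambda=\lceil C_0\ln(2NKT/\delta)\rceil$, where $C_0$ is a sufficiently large absolute constant. In particular, $\lambda$ is at least $4$, $1+\log_2(N+1)$ and $1+\log_{3/2}T$. Define

$$\rho_*=1400\lambda^3\sqrt T,\qquad \rho_j=\Big(1-\frac1{8\lambda}\Big)^jT,\qquad \Delta_j=\frac{\rho_{j-1}}{4\lambda},\qquad q(D)=\frac{800\lambda T}{D^2}.$$

Layer $j$ aims to reduce the regret from $\rho_{j-1}$ to $\rho_j=\rho_{j-1}-\Delta_j/2$. Given a target $\rho\ge\rho_*$, the number of layers is $J=\min\{j\ge0:\rho_j<\rho\}$, which is at most $9\lambda^2$.

The algorithm has two modes. They differ in the number $h_i$ of draws per round and in the share $\mu_j$ of each draw given to layer $j$.

| Mode | Target | $h_i$ | $\mu_j$ |
|---|---|---|---|
| Multi-slot (all $b_i\ge2$) | $\rho=\rho_*$ | $b_i-1$ | $1/(9\lambda^2)$ |
| Single-slot | any $\rho\ge\rho_*$ | $1$ | $\rho/(9\lambda^2\rho_{j-1})$ |

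Let $q_j=q(\Delta_j)$ and $s_j=\mu_j/(16q_j)$. Substitution gives

$$s_j\ge\frac{\lambda\rho_{j-1}^2}{\rho_*^2}\ \text{ (multi-slot)},\qquad s_j\ge\frac{\lambda\rho\,\rho_{j-1}}{\rho_*^2}\ \text{ (single-slot)}.\tag{3}$$

In both modes, $s_j\ge\lambda$, $q_j\le1/16$ and $\sum_j\mu_j\le1$.

A *policy* is a distribution over pairs $(k,\theta)$, and $\ell_{i,t}(P)$ denotes the mean loss of policy $P$. The policy $P^0_{i,t}$ always uses pre-trained model 1. Layer $j$ turns its input $P^{j-1}_{i,t}$ into an output $P^j_{i,t}$.

An *item* is a policy together with a rate $q$. In each round, an item is *probed* with probability exactly $q$. If it is probed, the client loads a pair sampled from the policy and sets the estimate $\hat\ell$ to the observed loss divided by $q$. Otherwise $\hat\ell=0$. Each layer has its own items: its input and its output, both at rate $q_j$, and the running tests defined next.

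### 3.2 Trials and Online Fine-Tuning

A *test* of model $k$ with threshold $D\in[\Delta_j,T]$ is an item of rate $q(D)$ whose policy is a single pair $(k,\theta)$. The parameter starts at its pre-trained value. When the test is probed and the subgradient $g$ is observed, the client performs the projected update

$$\theta\leftarrow\Pi_{\Theta_k}\big(\theta-g/\sqrt{q(D)T}\big).\tag{4}$$

The *score* of the test is the sum, over the rounds in which it has run, of the input's estimate minus the test's estimate. The test *succeeds* when its score is at least $D$ and *fails* when its score is at most $-D$. In either case it stops.

A *trial* of model $k$ is a sequence of tests with thresholds $(3/2)^d\Delta_j$, for $d=0,1,\dots$ After a failure, the next test starts in the following round. If its threshold would exceed $T$, the trial stays idle instead. A trial succeeds when one of its tests succeeds.

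### 3.3 Federated Voting

At the end of the first round in which one of its layer-$j$ trials succeeds, a client sends that model's index to the server as a *vote*. Ties go to the smallest index. The client then stops all its trials in that layer and starts no more. Hence it votes at most once per layer.

For each layer $j$ and model $k$, the server divides time into *epochs* $r=0,1,\dots$ Epoch $r$ ends with the first round by which $k$ has received at least $2^r$ layer-$j$ votes during that epoch, or with round $T$. Reaching epoch $r$ requires $2^r-1\le N$ votes, so $r<\lambda$.

At the start of the epoch, each client $i$ that has not voted in layer $j$ tosses an independent coin with heads probability

$$\pi_{ij,r}=\min\Big\{1,\ h_is_j\Big(\frac{2^r}{N+K}+\frac1{K\lambda}\Big)\Big\}.\tag{5}$$

On heads it starts a trial of $k$, which is stopped when the epoch ends. As a *cap*, the client ignores all heads after its first $\lfloor7h_is_j\rfloor$ in that layer.

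### 3.4 Online Model Selection within the Budget

Fix a client and a layer, and omit the client index. Give every possible test a label $\nu=(k,r,d)$, with threshold $D_\nu=(3/2)^d\Delta_j\le T$. Add a label $0$ that never runs, with $D_0=\Delta_j$. There are at most $K\lambda^2+1$ labels.

Let $Q_{\nu,t}$ be the policy of test $\nu$ if it runs in round $t$, and $P_t^{j-1}$ otherwise. Let $\hat\ell_t(Q_{\nu,t})$ be the estimate of the corresponding item. With $\eta_\nu=20\lambda/D_\nu$ and $w_{\nu,1}=1$, set

$$P^j_t=\frac{\sum_\nu\eta_\nu w_{\nu,t}Q_{\nu,t}}{\sum_\nu\eta_\nu w_{\nu,t}},\qquad w_{\nu,t+1}=w_{\nu,t}\Big(1+\eta_\nu\big[\hat\ell_t(P^j_t)-\hat\ell_t(Q_{\nu,t})\big]\Big).\tag{6}$$

To choose its probes, client $i$ makes $h_i$ independent draws. Each draw selects at most one item, and it selects an item of rate $q$ with probability $1-(1-q)^{1/h_i}\le2q/h_i$. An item is probed if some draw selects it. Layer $j$ has at most $7h_is_j+2$ items, each of rate at most $q_j$. They fit in the layer's share with room for one more item, because

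$$(7h_is_j+3)\,\frac{2q_j}{h_i}\le16s_jq_j=\mu_j.\tag{7}$$

In multi-slot mode, the client uses its remaining slot to predict with a sample from $P^J_t$.

In single-slot mode, the client predicts with the probed pair if there is one. If the draw falls in the unused part of share $\mu_j$, it predicts with a sample from $P^{j-1}_t$. If the draw falls outside all shares, it predicts with a sample from $P_t^J$.

> **Algorithm 1: FMS-TV.** For $t=1,\dots,T$:
>
> 1. The server announces new epochs, and clients start trials according to (5).
> 2. Each client computes $P^1_{i,t},\dots,P^J_{i,t}$ by (6).
> 3. Each client draws its probes, loads the required pairs, and predicts.
> 4. Each client updates its scores, its parameters by (4), and its weights by (6).
> 5. Clients replace failed tests and send their votes.
> 6. The server closes every epoch that has reached its quota.

## 4 Regret Analysis

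The analysis uses the following assumptions.

**(a1)** All losses lie in $[0,1]$.

**(a2)** Each $\Theta_k$ is compact and convex with diameter at most 1. Each $\ell_{i,t}(k,\cdot)$ is convex with subgradients of norm at most 1.

**(a3)** The loss functions are fixed before round 1.

Other bounds in (a1) and (a2) are handled by rescaling. For a frozen model, $\Theta_k$ is a single point and (a2) is vacuous. No relation between different clients or rounds is assumed.

**Theorem 1.** *Under (a1)–(a3), multi-slot FMS-TV has the following properties with probability at least $1-\delta$. For all $k\in[K]$ and all $x\ge2\rho_*$,*

$$\sum_{i:\ \mathcal R_i(k)>x}(b_i-1)\ \le\ \frac{192\lambda(N+K)\rho_*^2}{x^2}.\tag{8}$$

*Moreover, $\mathcal R_i(k)\le2\rho_*\max\{1,\sqrt{K/(b_i-1)}\}$ for all $i$ and $k$.*

*Proof.* See Appendix A.

By the second statement, every client keeps the guarantee it would have alone, up to logarithmic factors. Each client sends at most $J$ votes, which is $O(\lambda^3)$ bits in total.

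Suppose that all $b_i$ equal $b$, and put $H=192\lambda(N+K)\rho_*^2/(b-1)$. Integrating (8) gives

$$\sum_i(\mathcal R_i(k)-y)_+\le H/y\qquad\text{for all }y\ge2\rho_*.\tag{9}$$

Take $y=2\rho_*+\sqrt{H/|\mathbb G|}$. Then every nonempty group $\mathbb G\subseteq[N]$ and every model $k$ simultaneously satisfy

$$\frac1{|\mathbb G|}\sum_{i\in\mathbb G}\mathcal R_i(k)\le2\rho_*+2\sqrt{\frac H{|\mathbb G|}}=\tilde O\Bigg(\sqrt T+\sqrt{\frac{(N+K)T}{b\,|\mathbb G|}}\Bigg).\tag{10}$$

For example, let $N\ge K$ and $b=2$. Any constant fraction of the clients, picked after the last round, has average regret $\tilde O(\sqrt T)$ against its best model.

With one slot, every probe is also a prediction, so exploration itself incurs loss.

**Theorem 2.** *Under (a1)–(a3), single-slot FMS-TV with target $\rho\ge\rho_*$ has the following property with probability at least $1-\delta$. For all $k\in[K]$ and all $x\ge5\rho$,*

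$$\big|\{i:\mathcal R_i(k)>x\}\big|\le\frac{240\lambda(N+K)\rho_*^2}{\rho\,x}.\tag{11}$$

*Proof.* See Appendix A.

These bounds give the minimax rate.

**Theorem 3.** *Let all clients have $b\ge1$ slots, let $1\le m\le\min\{N,K\}$, and put*

$$V=\min\Big\{T,\ \sqrt T+\sqrt{\tfrac{mT}{b}\big(1+\tfrac KN\big)}\Big\}.$$

*There are absolute constants $c,C>0$ such that*

$$cV\ \le\ \inf_{\text{algorithms}}\ \sup_{\text{(a1)–(a3)}}\mathbb E\,\mathcal R^{(m)}\ \le\ CV\ln^4(2NKT).$$

*The lower bound holds for frozen models and unlimited communication. For $b\ge2$, one algorithm attains the upper bound for all $m$.*

*Proof.* See Appendix B.

The term $\sqrt{mT/b}$ is the cost of choosing among $m$ known models. The term $\sqrt{mKT/(Nb)}$ is the cost for a known group of $N/m$ identically distributed clients to search the dictionary. Unknown groups, unrelated adversarial streams and personal fine-tuning together add only logarithmic factors.

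The next theorem shows that (a3) cannot be removed.

**Theorem 4.** *Let all clients have $b$ slots, and let a client's losses depend on the models it loaded and the losses it saw in earlier rounds. For every $N$ and every algorithm, there is such an environment, with frozen models and losses in $[0,1]$, for which*

$$\mathbb E\,\mathcal R^{(2)}\ge c\min\{T,\sqrt{KT/b}\},$$

*where $c>0$ is an absolute constant.*

*Proof.* See Appendix C.

**Challenges of Obtaining the Bound in (8).** The server cannot keep recommending the currently popular models. Popularity may change many times, and each client must evaluate every recommendation on its own data. FMS-TV limits recommendations by allowing one vote per client and layer. One vote suffices because a voter has already secured the gain that the layer requires, against *every* comparator.

The remaining danger is a client that never votes while some model pulls far ahead. That client would have voted had it tried the model. If there are many such clients, some of them do try it, and their votes raise the probability in (5). Lemma 7 makes this counterfactual argument rigorous, and it is the essential use of (a3).

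With one slot, a poor trial could also cause large losses. Raising the threshold after each failure lowers the probing rate fast enough for these losses to form a geometric series.

## 5 Related Works and Discussions

**Online Federated Model Selection.** The setting is adapted from Ghari & Shen (2024a). Their client regret is measured against the evolving shared parameters, whereas (1) uses each client's best fixed parameter. The two benchmarks coincide for frozen models. The closest result is that of Li et al. (2024), who obtain $\tilde O(\sqrt{T(1+K/N)})$ per client against one common model and parameter, using a constant number of slots and messages in every round. Theorem 3 gives that rate against personal parameters, with one slot and polylogarithmic upload, and determines the rate for all $m$. Their bounds have smaller logarithmic factors and adapt to the complexity of each model, which is not attempted here.

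**Collaborative Online Learning.** Awerbuch & Kleinberg (2005) let recommendations spread among bandit learners, assuming that the members of a coalition have equal expected losses in each round. Christiano (2016) gives guarantees for every subset of users under full information, where there is no polynomial search cost to share. Bound (10) covers every subset under limited feedback and assumes no agreement.

**Clustered Bandits and Meta-Learning.** Pal et al. (2023) identify the analogue of the $b=1$ rate as the natural target for clustered bandits. They attain it for few clusters, with stochastic rewards, essentially equal means within a cluster, and incoherence conditions. Azizi et al. (2022) use benchmark (2) for bandit tasks that arrive one after another. Without identifiability assumptions, their regret per task is $\tilde O(m^{3/2}\sqrt T+(m^4K/N)^{1/3}T)$. In the present setting all clients run simultaneously, so no client can learn from another's completed task.

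**Improving on a Baseline.** Peng & Zhang (2023) reduce regret by stacking learners. Asi et al. (2026) show that a single learner who observes all experts needs to follow only polylogarithmically many of them. Their learner repeatedly collects a fixed gain over a baseline while never falling far behind it, and their result also requires an oblivious adversary. The layers of FMS-TV rest on that same principle. Here, however, there are $N$ different streams and nobody observes all models on any of them. The voting rule, its analysis and the trials with growing thresholds address this difficulty.

**Standard Tools.** Update (6) is the multi-rate Prod rule of Gaillard et al. (2014), applied to sleeping experts (Blum & Mansour, 2007). Update (4) is online gradient descent (Zinkevich, 2003). Separating probes from predictions follows Avner et al. (2012), and the lower bound in Theorem 3 uses the method of Auer et al. (2002).

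## 6 Conclusion

The present paper determined, up to logarithmic factors, the minimax personalized regret of budgeted online model selection and fine-tuning. Clients with unrelated streams can share the cost of searching a dictionary by exchanging a few votes, provided that the streams do not react to their choices. The result concerns rates: the constants are large, and no practical advantage at moderate horizons is claimed. The exact logarithmic factors remain open, as does adaptation to an unknown $m$ with a single slot.

## References

H. Asi, V. Feldman, S. Kale, T. Koren, M. Singhal, and K. Talwar. A few experts suffice: Near-optimal (private) online learning with limited subscriptions. arXiv:2612.28113, 2026.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

O. Avner, S. Mannor, and O. Shamir. Decoupling exploration and exploitation in multi-armed bandits. *ICML*, 2012.

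B. Awerbuch and R. Kleinberg. Competitive collaborative learning. *COLT*, 2005.

M. Azizi, T. Duong, Y. Abbasi-Yadkori, A. György, C. Vernade, and M. Ghavamzadeh. Non-stationary bandits and meta-learning with a small set of optimal arms. arXiv:2202.13001, 2022.

A. Blum and Y. Mansour. From external to internal regret. *JMLR*, 8, 2007.

P. Christiano. Collaborative prediction with expert advice. arXiv:1603.06265, 2016.

P. Gaillard, G. Stoltz, and T. van Erven. A second-order bound with excess losses. *COLT*, 2014.

P. M. Ghari and Y. Shen. Budgeted online model selection and fine-tuning via federated learning. arXiv:2401.10478, 2024a.

P. M. Ghari and Y. Shen. Personalized federated learning with mixture of models for adaptive prediction and model fine-tuning. *NeurIPS*, 2024b.

J. Li, Z. Wu, Z. Xu, and I. King. On the necessity of collaboration for online model selection with decentralized data. arXiv:2404.09494, 2024.

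S. Pal, A. S. Suggala, K. Shanmugam, and P. Jain. Optimal algorithms for latent bandits with cluster structure. arXiv:2301.07040, 2023.

B. Peng and F. Zhang. Online prediction in sub-linear space. *SODA*, 2023.

Y. Seldin, P. Bartlett, K. Crammer, and Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. *ICML*, 2014.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Proofs of Theorems 1 and 2

If $J=0$, every regret is at most $T<\rho$ and both theorems hold. Assume $J\ge1$.

Let $\theta^*_{ik}$ attain the minimum in (1). By (a3) it is deterministic. Define the running regret of layer $j$ as

$$X^j_{ik}(t)=\sum_{u\le t}\big[\ell_{i,u}(P^j_{i,u})-\ell_{i,u}(k,\theta^*_{ik})\big].$$

Let $\mathbb E_t$ condition on everything that precedes the draws of round $t$, including the coins tossed at its start. The proofs repeatedly use Ville's inequality: a nonnegative supermartingale with initial value $z_0$ ever reaches $z$ with probability at most $z_0/z$.

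For $\Delta_j\le D\le T$, put $M=2/q(D)$ and $\eta=20\lambda/D$. Then

$$\eta M\le1/20,\qquad\eta^2MT=\lambda.\tag{12}$$

Call an adapted sequence $(Y_t)$ *$D$-regular* if $|Y_t|\le M$ and $\mathbb E_tY_t^2\le M$. For such a sequence, $\mathbb E_te^{\pm\eta Y_t}\le\exp(\pm\eta\mathbb E_tY_t+\eta^2M)$. By Ville's inequality and (12), except with probability $2e^{-\lambda}$,

$$\Big|\sum_{u\le t}(Y_u-\mathbb E_uY_u)\Big|\le\frac{2\lambda}\eta=\frac D{10}\qquad\text{for all }t\le T.\tag{13}$$

An estimate of rate at least $q(D)$ is unbiased, lies in $[0,M/2]$, and has second moment at most $M/2$. The difference of two such estimates is therefore $D$-regular.

### A.1 Tests and Trials

The *gain* of a test is the sum of $\ell_{i,u}(P^{j-1}_{i,u})-\ell_{i,u}(k,\theta_u)$ over the rounds $u$ in which it has run, where $\theta_u$ is its parameter. Call a test with threshold $D$ *accurate* if at all times:

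1. its score and its gain differ by at most $D/10$;
2. over the rounds in which it has run, its total loss exceeds that of $(k,\theta^*_{ik})$ by at most $D/5$.

**Lemma 5.** *The test with any given label is accurate except with probability $4e^{-\lambda}$. If a layer-$j$ trial of $k$ runs from round $a+1$ through round $t$ without success, and its tests are accurate, then*

$$X^{j-1}_{ik}(t)-X^{j-1}_{ik}(a)<2\Delta_j.$$

*Proof.* All increments below are set to zero when the test is not running. Property 1 is (13) applied to the increments of the score.

For property 2, write $q=q(D)$ and $\gamma=\sqrt{q/T}$. Let $g_u$ be the subgradient at $\theta_u$. Let $\hat g_u=g_u/q$ if the test is probed and $\hat g_u=0$ otherwise. Update (4) is a projected step of size $\gamma$ along $-\hat g_u$. Hence

$$Y_u:=-\langle\hat g_u,\theta_u-\theta^*_{ik}\rangle+\frac\gamma2\|\hat g_u\|^2\ \ge\ \frac{\|\theta_{u+1}-\theta^*_{ik}\|^2-\|\theta_u-\theta^*_{ik}\|^2}{2\gamma},$$

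and every partial sum of $(Y_u)$ is at least $-1/(2\gamma)$.

Since $\gamma/q\le1/\sqrt{800}$, we have $|Y_u|\le\sqrt2/q$. Also $Y_u=0$ unless the test is probed. Thus $(Y_u)$ is $D$-regular. Moreover,

$$\mathbb E_uY_u\le-\langle g_u,\theta_u-\theta^*_{ik}\rangle+\gamma/(2q).$$

By convexity and (13), the excess loss of the test is at most

$$\frac1{2\gamma}+\frac{\gamma T}{2q}+\frac D{10}=\sqrt{\frac Tq}+\frac D{10}\le\frac D5.$$

For the last claim, note that during an accurate test $X_{ik}^{j-1}$ increases by at most the score plus $0.3$ times the threshold. Suppose that $d$ tests have failed by the end of round $t$, and put $D=(3/2)^d\Delta_j$. Their thresholds sum to $2(D-\Delta_j)$, so together they contribute at most $-1.4(D-\Delta_j)$.

The remaining rounds contribute at most $1.3D$. Indeed, either they belong to a test whose score is below $D$, or the trial is idle and $D>T$. The total is at most $1.4\Delta_j-0.1D<2\Delta_j$. ∎

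### A.2 A Voter Keeps Its Gain

**Lemma 6.** *Fix a client $i$ and a layer $j$. Except with probability $O(K\lambda^2)e^{-\lambda}$, all its tests are accurate, its number of heads does not exceed the cap, and for all $k$ and $t$,*

$$X^j_{ik}(t)\le X^{j-1}_{ik}(t)+\Delta_j/5,\tag{14}$$

$$X^j_{ik}(t)\le X^{j-1}_{ik}(t)-\Delta_j/2\quad\text{if $i$ has voted in layer $j$ by the end of round $t$.}\tag{15}$$

*Proof.* Accuracy follows from Lemma 5 and a union bound.

*The cap.* Let $r_k$ be the last epoch of model $k$, and let $v_k$ be its number of votes. Then $2^{r_k}\le v_k+1$ and $\sum_kv_k\le N$, so

$$\sum_k\sum_{r\le r_k}2^r\le\sum_k(2v_k+1)\le2(N+K).$$

By (5), the heads probabilities of all coins tossed by the client sum to at most $3h_is_j$ on every sample path. A Bernoulli variable $U$ with mean $\pi$ satisfies $\mathbb Ee^{U-2\pi}\le1$. By Ville's inequality, the number of heads is at most $6h_is_j+\lambda\le7h_is_j$, except with probability $e^{-\lambda}$.

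*The weights.* Let $z_{\nu,t}=\ell_t(P_t^j)-\ell_t(Q_{\nu,t})$, and let $\hat z_{\nu,t}$ be its estimate in (6). This estimate is unbiased and $D_\nu$-regular, so the weights are positive by (12).

The definition of $P^j_t$ gives $\sum_\nu\eta_\nu w_{\nu,t}z_{\nu,t}=0$. Hence $\sum_\nu w_{\nu,t}$ is a nonnegative martingale. Except with probability $(K\lambda^2+1)e^{-\lambda}$, every weight stays below $e^\lambda$.

Put $M_\nu=2/q(D_\nu)$. Since $1/(1+x)\le1-x+2x^2$ for $|x|\le1/2$, the process

$$w_{\nu,t+1}^{-1}\exp\Big(\eta_\nu\sum_{u\le t}z_{\nu,u}-2\eta_\nu^2M_\nu t\Big)$$

is a supermartingale with initial value 1. It stays below $e^\lambda$ except with probability $e^{-\lambda}$. On these events, (12) gives

$$\sum_{u\le t}z_{\nu,u}\le4\lambda/\eta_\nu=D_\nu/5\qquad\text{for all }\nu\text{ and }t.\tag{16}$$

The label $\nu=0$ yields (14). For (15), let $\nu$ be the test that caused the vote. Its gain is at least $0.9D_\nu$, and $Q_{\nu,u}=P_u^{j-1}$ before and after its run. From the round of the vote onward, (16) therefore gives

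$$X^j_{ik}(t)-X^{j-1}_{ik}(t)\le-0.9D_\nu+0.2D_\nu\le-\Delta_j/2.\qquad∎$$

### A.3 Few Clients Miss a Useful Model

Consider an epoch of model $k$ in layer $j$ whose first round is $a+1$. Client $i$ *misses* $k$ in this epoch if there is a round $t$ of the epoch, other than its last, such that $i$ has not voted in layer $j$ by the end of round $t$ and

$$X^{j-1}_{ik}(t)-X^{j-1}_{ik}(a)\ge2\Delta_j.$$

Let $\mathbb M_j(k)$ be the set of clients that miss $k$ in some epoch of layer $j$.

**Lemma 7.** *Fix $j$ and $k$. Except with probability $O(N\lambda^2)e^{-\lambda}$, either some client's number of layer-$j$ heads exceeds its cap, or*

$$\sum_{i\in\mathbb M_j(k)}h_i\le\frac{6\lambda(N+K)}{s_j}\qquad\text{and}\qquad h_is_j<K\lambda\ \text{ for all }i\in\mathbb M_j(k).\tag{17}$$

*Proof.* The sampling scheme has the following property: given the past, the joint law of the probes of any collection of items depends only on their rates. It does not depend on which other items are present. By this property and (a3), the higher layers, the predictions, and the weights and output of layer $j$ affect neither $X^{j-1}$ nor the layer-$j$ votes. They are left out below.

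*A shadow experiment.* Fix an epoch index $r$ and write $\pi_i=\pi_{ij,r}$. Modify the algorithm as follows. When epoch $r$ of model $k$ begins, every client that has not voted in layer $j$ starts a *marked* trial of $k$. It does not toss its coin yet, and the trial does not count toward its cap. By (7), there is room for this extra item.

If the marked trial succeeds, the client then tosses its coin $U_i\sim\mathrm{Bernoulli}(\pi_i)$. If $U_i=1$, the success counts in the usual way. If $U_i=0$, the trial is discarded. All remaining coins $U_i$ are tossed after round $T$.

The numbers $\pi_i$ are deterministic, so the coins can equivalently be drawn in advance. Erase the marked trials with $U_i=0$. These trials cause no votes and do not change the conditional law of the other probes. The process that remains therefore has the same law as the real algorithm until some client's number of layer-$j$ heads first exceeds its cap. It thus suffices to bound the misses in the shadow experiment.

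*Counting coins.* Call client $i$ *exposed* in round $t$ if its marked trial succeeds in that round and none of its other layer-$j$ trials does. An exposed client votes for $k$ exactly when $U_i=1$.

Order the exposed clients by round and then by index. Each of their coins is independent of everything that precedes its toss, and $\mathbb Ee^{\pi_i/2-U_i}\le1$. By Ville's inequality, except with probability $e^{-\lambda}$, every initial segment of this order satisfies

$$\tfrac12\sum\pi_i\le\sum U_i+\lambda.$$

During the epoch, fewer than $2^r$ votes for $k$ are cast before its last round. Hence the clients exposed before that round satisfy

$$\sum\pi_i\le2(2^r+\lambda).\tag{18}$$

*Misses are exposed.* The proof of Lemma 5 applies unchanged to marked trials. All their tests are accurate except with probability $4N\lambda e^{-\lambda}$.

On this event, suppose that client $i$ misses $k$ at round $t$ of the epoch. By Lemma 5, its marked trial has succeeded by round $t$. The client has not voted, so no other trial of its layer has succeeded, and $U_i=0$. It was therefore exposed before the last round, and $\pi_i<1$.

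By (5), $\pi_i<1$ implies both $h_is_j<K\lambda$ and $\pi_i\ge h_is_j2^r/(N+K)$. By (18), the clients that miss $k$ in epoch $r$ satisfy

$$\sum h_i\le2(1+\lambda2^{-r})\frac{N+K}{s_j}.$$

Take a union bound and sum over $0\le r<\lambda$ to obtain (17). ∎

### A.4 Combining the Layers

By the Azuma–Hoeffding inequality, a client's realized total loss exceeds the sum of its conditional means by more than $\sqrt{\lambda T}$ with probability at most $e^{-\lambda}$. Combine these events with Lemmas 6 and 7 for all clients, layers and models. The total failure probability is $O(NK\lambda^4)e^{-\lambda}$, which is at most $\delta$ when $C_0$ is large enough. The rest of the argument is deterministic on the complementary event.

Fix $k$. For $0\le l\le J$, put $\mathbb B_l=\bigcup_{j\le l}\mathbb M_j(k)$, with $\mathbb B_0$ empty.

**Lemma 8.** *Let $i\notin\mathbb B_l$. For all $t$, we have $X^j_{ik}(t)\le\rho_j$ when $j\le l$, and $X^j_{ik}(t)\le1.4\rho_l$ when $l\le j\le J$.*

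*Proof.* Use induction on $j\le l$, starting from $X^0_{ik}(t)\le T=\rho_0$. If $i$ has voted in layer $j$ by the end of round $t$, then (15) gives $X^j_{ik}(t)\le\rho_{j-1}-\Delta_j/2=\rho_j$.

Otherwise, split rounds $1,\dots,t$ according to the at most $\lambda$ epochs of $k$. The client misses $k$ in none of them. Each part therefore adds at most $2\Delta_j+1\le3\Delta_j$ to $X_{ik}^{j-1}$, where the 1 accounts for the epoch's last round. By (14),

$$X^j_{ik}(t)\le3\lambda\Delta_j+\Delta_j/5\le4\lambda\Delta_j-\Delta_j/2=\rho_j.$$

For $j>l$, apply (14) repeatedly and use $\sum_{j>l}\Delta_j\le2\rho_l$. ∎

The remaining steps use three consequences of the definitions:

$$\rho_l\ge\tfrac{31}{32}\rho,\qquad\sqrt{\lambda T}\le\rho/2,\qquad\sum_{j=1}^l\rho_{j-1}^{-p}\le8\lambda\rho_{l-1}^{-p}\quad(l\ge1,\ p=1,2).\tag{19}$$

**Proof of Theorem 1.** Predictions are sampled from $P^J_{i,t}$. For $i\notin\mathbb B_l$, Lemma 8 and (19) give

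$$\mathcal R_i(k)\le1.4\rho_l+\sqrt{\lambda T}\le2\rho_l.\tag{20}$$

Bound (8) is trivial for $x\ge T$. For $2\rho_*\le x<T$, let $l$ be the smallest index with $2\rho_l\le x$. Then $1\le l\le J$ and $\rho_{l-1}>x/2$. Every client with $\mathcal R_i(k)>x$ lies in $\mathbb B_l$. By (17), (3) and (19),

$$\sum_{i\in\mathbb B_l}h_i\le\sum_{j=1}^l\frac{6(N+K)\rho_*^2}{\rho_{j-1}^2}\le\frac{48\lambda(N+K)\rho_*^2}{\rho_{l-1}^2}\le\frac{192\lambda(N+K)\rho_*^2}{x^2}.$$

For the individual bound, a client outside $\mathbb B_J$ has regret at most $2\rho_J\le2\rho_*$. Otherwise, let $j$ be the first layer in which it misses $k$. Then (17) and (3) give $\rho_{j-1}<\rho_*\sqrt{K/h_i}$. Apply (20) with $l=j-1$. ∎

**Proof of Theorem 2.** With one draw, an item of rate $q$ is selected with probability $q$. The conditional law of the prediction in round $t$ is therefore

$$\Big(1-\sum_j\mu_j\Big)P_t^J+\sum_j\mu_jP_t^{j-1}+\sum_j\Big[q_j(P_t^j-P_t^{j-1})+\sum_{\nu}q(D_\nu)(Q_{\nu,t}-P_t^{j-1})\Big],\tag{21}$$

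where the inner sum ranges over the labels of layer $j$.

Consider the cumulative loss of the bracket for layer $j$. By (14), its first term contributes at most $q_j\Delta_j/5$. A score changes by at most $1/q(D)\le D/800$ per round, so an accurate test always has gain at least $-2D$. One trial thus contributes at most

$$\sum_{d\ge0}2\,(3/2)^d\Delta_j\;q\big((3/2)^d\Delta_j\big)=6q_j\Delta_j.$$

There are at most $7s_j$ trials, so the bracket contributes at most $43s_jq_j\Delta_j\le\mu_j\rho_{j-1}$. The choice of shares gives $\sum_j\mu_j\rho_{j-1}\le\rho$.

For $i\notin\mathbb B_l$, Lemma 8 gives $X^J_{ik}(T)\le1.4\rho_l$ and $X^{j-1}_{ik}(T)\le\rho_{j-1}+1.4\rho_l$ for every $j$. The shares do not depend on $t$, so (21) and (19) yield

$$\mathcal R_i(k)\le1.4\rho_l+2\sum_j\mu_j\rho_{j-1}+\sqrt{\lambda T}\le1.4\rho_l+2.5\rho\le5\rho_l.$$

Again only $x<T$ needs attention. Let $l$ be the smallest index with $5\rho_l\le x$. Then $1\le l\le J$ and $\rho_{l-1}>x/5$. By (17), (3) and (19),

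$$|\mathbb B_l|\le\frac{48\lambda(N+K)\rho_*^2}{\rho\,\rho_{l-1}}\le\frac{240\lambda(N+K)\rho_*^2}{\rho\,x}.\qquad∎$$

## B Proof of Theorem 3

**Upper Bound.** Regret never exceeds $T$. Take $\delta=1/T$, so that the failure event contributes at most 1 to the expectation. For every $y$,

$$\mathcal R^{(m)}\le y+\frac mN\max_k\sum_i(\mathcal R_i(k)-y)_+.\tag{22}$$

For $b\ge2$, use (9) with $y=2\rho_*+\sqrt{mH/N}$. This gives $\mathcal R^{(m)}\le2\rho_*+2\sqrt{mH/N}$ for all $m$ at once.

For $b=1$, integrating (11) over $5\rho\le x\le T$ gives

$$\sum_i(\mathcal R_i(k)-5\rho)_+\le240\lambda^2(N+K)\rho_*^2/\rho.$$

Choose $\rho=\lambda\rho_*\sqrt{m(1+K/N)}$. Then (22) with $y=5\rho$ gives $\mathcal R^{(m)}\le245\rho$. In both cases the expected regret is $O(\lambda^4V)$.

**Lower Bound.** All models are frozen. Losses are drawn at random before round 1, so a lower bound on the average also holds for some fixed loss sequence.

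Consider a group of $g$ clients that share a hidden model, chosen uniformly from $[K']$ with $2\le K'\le K$. Given this choice, their losses are independent Bernoulli variables. The mean is $1/2-\epsilon$ for the hidden model, $1/2$ for the other models in $[K']$, and $1$ for the rest. Losses outside the group are independent of all this. Set

$$\epsilon=\min\{1/4,\sqrt{K'/(32gbT)}\}.$$

Let $\mathbb E_k$ refer to hidden model $k$, and let $\mathbb E_0$ refer to the case in which all of $[K']$ have mean $1/2$. Let $n_k$ count the group's observations of model $k$, and let $F_k$ be the fraction of its predictions made with $k$.

By the chain rule, the relative entropy of the whole federation's history under $\mathbb E_0$ with respect to that under $\mathbb E_k$ is

$$-\tfrac12\ln(1-4\epsilon^2)\,\mathbb E_0n_k\le4\epsilon^2\,\mathbb E_0n_k.$$

Since $\sum_kn_k\le gbT$, the inequalities of Pinsker and Jensen give

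$$\frac1{K'}\sum_{k\le K'}\mathbb E_kF_k\le\frac1{K'}+\sqrt{\frac{2\epsilon^2gbT}{K'}}\le\frac34.$$

The group's expected average regret against its hidden model is therefore at least $\epsilon T/4$. Three instances complete the proof.

1. Split the clients into $m$ independent groups of size at most $2N/m$, and take $K'=K$. There are at most $m$ hidden models, so $\mathbb E\mathcal R^{(m)}=\Omega(\min\{T,\sqrt{mKT/(Nb)}\})$.
2. If $m\ge2$, make each client an independent group and take $K'=m$. Then $\mathbb E\mathcal R^{(m)}=\Omega(\min\{T,\sqrt{mT/b}\})$.
3. Give all clients the same losses, drawn as independent fair bits across models and rounds. Every client has expected loss $T/2$, while the better of the first two models has expected loss $T/2-\Omega(\sqrt T)$. This also covers the term $\sqrt{mT/b}$ when $m=1$.

The largest of these three bounds is $\Omega(V)$. ∎

## C Proof of Theorem 4

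Put $a=\lceil\sqrt{32bT/K}\,\rceil$ and $\epsilon=1/(16a)$. Draw independent uniform signs $\sigma_{ik}\in\{-1,1\}$.

Let $Z_{ik}$ be the number of zeros minus the number of ones that client $i$ has observed from model $k$. Call the model *fresh* for that client while $|Z_{ik}|<a$, and *stale* afterwards. In each round, a fresh model has an independently drawn Bernoulli loss with mean $1/2-\epsilon\sigma_{ik}$. A stale model has loss $1/2$.

*The algorithm gains little.* Given everything that the federation has observed, Bayes' rule shows that $\sigma_{ik}$ has mean $\tanh(\beta Z_{ik})$, where $\tanh\beta=2\epsilon$. Since $\tanh$ is subadditive on $[0,\infty)$, this mean has absolute value at most $2\epsilon a=1/8$. Every client therefore has expected total loss at least $T/2-\epsilon T/8$.

*Most models stay fresh.* An observation of a fresh model increases $Z_{ik}^2$ in conditional expectation by at most $1+2a\cdot2\epsilon/8\le2$. A client makes at most $bT$ observations, so $\mathbb E\sum_kZ_{ik}^2\le2bT$ at the end. Its expected number of stale models is at most $2bT/a^2\le K/16$.

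*Two models gain more.* Choose two distinct models uniformly at random, independently of everything else. Assign each client the one with the larger sign, breaking ties by index. The assigned sign has mean $1/2$. The probability that either model becomes stale for that client is at most $1/8$. Hence the assigned model has expected total loss at most

$$T/2-\epsilon T(1/2-1/8).$$

The best pair in hindsight is at least as good as this random pair. Therefore

$$\mathbb E\,\mathcal R^{(2)}\ge\frac{\epsilon T}4=\frac T{64a}=\Omega\big(\min\{T,\sqrt{KT/b}\}\big).\qquad∎$$
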